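\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\co}{\operatorname{co}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\bf Optimal set estimation under bounded non-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex body in $\R^d$ can be estimated from $n$ uniform points with relative error of order $n^{-2/(d+1)}$. We ask which measures of non-convexity preserve this rate, and show that the clique number $\omega$ of the invisibility graph does. A single estimator, with no tuning parameter, attains the rate on every compact set of positive volume with finite $\omega$. The constant is polynomial in $\omega$ and otherwise depends only on $d$. No smoothness or thickness is assumed, and for $d\geq4$ these sets are not unions of a bounded number of convex sets. The same estimator attains the rate whenever the total curvature of a random planar section is square integrable, as it is for smooth sets. The main tool extends the entropy bound of Dudley and Bronshtein to sets constrained only through their planar sections. The rate is minimax. It is lost if only sections by lines are controlled, or if $\omega$ is replaced by the usual hull-based or probabilistic measures of non-convexity.
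\end{abstract}

\noindent{\it Keywords:} convexity measure, invisibility graph, metric entropy, minimax rate, set estimation

\section{Introduction}

Convexity is the most convenient hypothesis in set estimation. If $n$ points are drawn uniformly on a convex body $S\subset\R^d$, their convex hull misses on average at most a fraction $C_dn^{-2/(d+1)}$ of $S$, whatever its shape \citep{bl}. No estimator has a better worst-case rate, see \citep{brunel}. The hypothesis involves no scale and allows corners. Since few sets met in practice are convex, one would like to know how far, and in what sense, $S$ may depart from convexity before this rate is lost.

\medskip
\noindent\emph{Rates under shape restrictions.} The usual substitutes for convexity prescribe the local behaviour of the boundary. If both $S$ and the closure of its complement are $r$-convex, the $r$-convex hull of the sample converges at the rate $(\log n/n)^{2/(d+1)}$ \citep{rc}. For prescribed classes of twice differentiable boundaries the minimax rate is $n^{-2/(d+1)}$ \citep{mt}. These conditions exclude corners. Cone conditions allow them, at the slower rate $(\log n/n)^{1/d}$ \citep{ccf}. In each case the constants depend on a length below which the set is assumed to be simple.

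\medskip
\noindent\emph{Measures of non-convexity.} \citet{cfmp} began the statistical study of measures of non-convexity, partly so that estimation methods could be adapted to the size of the departure. They estimate two measures $\mathcal D$ and $\mathcal M$ that compare $S$ with its convex hull, and two measures $\mathcal W$ and $\mathcal L$ based on random convex combinations. They also recall a discrete one, the clique number $\omega(S)$ of the invisibility graph. This is the largest number of points of $S$ no two of which are joined by a segment in $S$. We will see that a bound on the first four measures gives no uniform rate at all, whereas a bound on $\omega$ gives the convex rate.

Sets with finite $\omega$ go back to \citet{val}. In the plane, a closed set is a union of at most $18\,\omega^3$ convex sets \citep{mv}. For unions of a fixed number of convex subsets of a known ball, the convex rate in absolute error follows from the entropy bound of \citet{dud} and \citet{bro}. This argument does not control the relative error for thin sets. More seriously, it breaks down for $d\geq4$, where there are compact sets with $\omega=2$ that need arbitrarily many convex pieces. See Section 3 of \citep{cib}, which adapts a construction of \citet{kps}.

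\medskip
\noindent\emph{Contributions of this work.} We construct one estimator $\hat S_n$ such that, for every $d\geq2$ and every compact $S\subset\R^d$ of positive Lebesgue measure $\mu(S)$,
\[
\E\,\frac{\mu(\hat S_n\triangle S)}{\mu(\hat S_n\cup S)}\leq C_d\,\omega(S)^{4d+8}\,n^{-2/(d+1)}.
\]
After some background (Section~\ref{back}), we state the two geometric theorems that replace a convex decomposition (Section~\ref{geo}). The first shows that the Dudley--Bronshtein bound holds as soon as planar sections have bounded mean square total curvature. The second covers $S$ by polynomially many convex sets of volume comparable to $\mu(S)$. We then give the estimator, its risk and the lower bounds (Section~\ref{est}), and end with some open questions (Section~\ref{con}). The proofs are collected in the Appendix.

\section{Some geometric background}\label{back}

\noindent\textit{Some notation}. Throughout, $d\geq2$, all sets are Borel, and $C,c$ are positive constants that depend only on $d$ and may change from line to line. We write $\mu=\mu_d$ for Lebesgue measure and $\mu_k$ for $k$-dimensional measure. The closed ball is $B(x,r)$, the unit ball is $\BB$, the parallel set is $B(A,r)$ and the convex hull is $\co(A)$. The distance in measure and its relative version, the Jaccard distance, are
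\[
d_\mu(A,A')=\mu(A\triangle A'),\qquad J(A,A')=\frac{d_\mu(A,A')}{\mu(A\cup A')}.
\]
A \emph{plane} is always a two-dimensional affine subspace. The motion invariant measure $dE$ on planes is obtained by choosing a uniformly random linear plane $E_0$ and translating it according to Lebesgue measure on $E_0^\perp$. For $d=2$ it is a unit mass.

\medskip
\noindent\textit{Visibility}. Two points of $S$ see each other if the segment joining them lies in $S$. The number $\omega(S)$ is affine invariant and does not increase when $S$ is intersected with a convex set. A union of $m$ convex sets has $\omega\leq m$.

\medskip
\noindent\textit{Total curvature}. A compact set $P\subset\R^2$, possibly empty, is \emph{polygonal} if it is the closure of its interior and $\partial P$ consists of finitely many disjoint simple closed polygonal curves. Let $t(P)$ be the sum of the absolute turning angles at its vertices. Each boundary curve contributes at least $2\pi$. In the spirit of \citet{mil}, we extend $t$ by approximation.

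\begin{definition}
The total curvature of a bounded set $A\subset\R^2$ is
\[
\tau(A)=\inf\Big\{\liminf_{k\to\infty} t(P_k):\ P_k\text{ polygonal},\ \mu_2(P_k\triangle A)\to0\Big\}.
\]
\end{definition}

The functional $\tau$ is invariant under similarities and lower semicontinuous for the distance in measure. In particular, $\tau(A\cap E)$ is a measurable function of the plane $E$ for every bounded $A\subset\R^d$.

\section{Measures of non-convexity of sets}\label{geo}

Let $S$ be compact with $\mu(S)>0$, and let $X_1,X_2,\dots$ be iid uniform on $S$. Besides $\omega(S)$, we consider the following measures.

\begin{enumerate}
\item The four measures studied in \citep{cfmp} are
\[
\mathcal D(S)=\frac{\sup_{x\in\co(S)}d(x,S)}{\diam(S)},\qquad
\mathcal M(S)=\frac{\mu(\co(S)\setminus S)}{\mu(\co(S))},
\]
\[
\mathcal W(S)=\PP\Big(\frac{X_1+X_2}2\notin S\Big),\qquad
\mathcal L(S)=\PP\Big(\sum_{i=1}^{d+1}\lambda_iX_i\notin S\Big),
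\]
where $(\lambda_i)$ is uniform on the probability simplex and independent of the $X_i$.
\item Non-convexity can also be measured by how much planar sections turn. For bounded $A\subset\R^d$ put
\[
\mathcal K(A)=\Big(\int\tau(A\cap E)^2\,dE\Big)^{1/2},\qquad\text{and let}\qquad
\mathcal T(S)=\mathcal K\big(S/\diam(S)\big).
\]
Every section of a convex set has $\tau\leq2\pi$.
\end{enumerate}

The last measure is finite under two quite different hypotheses.

\begin{proposition}\label{examples} Let $S\subset\R^d$ be compact.
\begin{enumerate}
\item If $\omega(S)\leq m$, then $\tau(S\cap E)\leq Cm^6$ for every plane $E$.
\item Suppose that every point of $\partial S$ lies on a ball of radius $r$ contained in $S$, and on a ball of radius $r$ whose interior misses $S$. Then $\mathcal T(S)\leq C(\diam(S)/r)^2$.
\end{enumerate}
\end{proposition}

\subsection{What replaces a decomposition into convex sets?}

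For $\kappa\geq1$, let $\mathcal F_\kappa=\{A\subset\BB:\mathcal K(A)\leq\kappa\}$. For large $\kappa$ this class contains all convex subsets of $\BB$, yet its entropy has the same order in $\eps$ as theirs.

\begin{theorem}\label{entropy}
Let $\kappa\geq1$ and $0<\eps\leq1$. If $A_1,\dots,A_M\in\mathcal F_\kappa$ satisfy $d_\mu(A_i,A_j)>\eps$ for all $i\neq j$, then
\[
\log M\leq C\kappa^{d-1/2}\eps^{-(d-1)/2}.
\]
\end{theorem}

A set with small $\omega$ may fill an arbitrarily small part of its convex hull, as a thin cross does. No single change of coordinates then turns absolute errors into relative ones. The next result shows that boundedly many suffice.

\begin{theorem}\label{cover}
Let $S\subset\R^d$ be compact, with $\mu(S)>0$ and $\omega(S)\leq m$. Then $S$ is contained in the union of at most $Cm^{2d-1}$ compact convex sets, each of volume at most $Cm^{2d-3}\mu(S)$.
\end{theorem}

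\section{Estimation and theoretical results}\label{est}

Let $\aleph_n=\{X_1,\dots,X_n\}$, $n\geq4$, be an iid uniform sample on $S$. Let $\aleph'$ consist of the first $\lfloor n/2\rfloor$ points, and let $P''$ be the empirical measure of the others.

\subsection{Estimation of $S$}

Put $a=(2d-1)/(d+1)\in[1,2)$ and $\eps_\kappa=\kappa^an^{-2/(d+1)}$. For each positive integer $\kappa$ with $\eps_\kappa\leq1$, fix a maximal family $\mathcal N_\kappa\subset\mathcal F_\kappa$ with pairwise distances larger than $\eps_\kappa$. Every member of $\mathcal F_\kappa$ is within $\eps_\kappa$ of $\mathcal N_\kappa$, and Theorem~\ref{entropy} gives
\begin{equation}\label{netsize}
\log\#\mathcal N_\kappa\leq Cn\eps_\kappa .
\end{equation}

The first half of the sample supplies coordinates. Let $\Phi$ be the following collection of at most $n^{d+1}$ affine maps:
\begin{align}
\varphi(y)&=x_0+\sqrt d\,\sum_{k=1}^dy_k(x_k-x_0),&&x_0,\dots,x_d\in\aleph'\text{ affinely independent},\label{frame1}\\
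\varphi(y)&=X_1+j\,\|X_1-X_2\|\,y,&&j=1,\dots,n^2.\label{frame2}
\end{align}
A \emph{candidate} is a union $A=\bigcup_{i=1}^N\varphi_i(A_i)$, where $1\leq N\leq n$, $\varphi_i\in\Phi$, and all the $A_i$ belong to the same $\mathcal N_\kappa$. Different representations count as different candidates. Define
\[
w(A)=\kappa+N\big(1+\log(n^{d+1}\#\mathcal N_\kappa)\big),\qquad
\bar p(A)=2P''(A^c)+16\,\frac{w(A)+\log n}{n}.
\]
The estimator $\hat S_n$ is the first candidate, in a fixed order, that minimizes
\[
\frac{\mu(A)}{1-2\bar p(A)}\qquad\text{subject to }\ \bar p(A)<1/2 .
\]
If no candidate qualifies, put $\hat S_n=\co(\aleph_n)$. This is a complexity-penalized minimum volume rule, related to those in \citep{kle,sn}. It depends only on the sample.

\begin{theorem}\label{main}
For every compact $S\subset\R^d$ with $\mu(S)>0$ and every $n\geq4$,
\begin{align}
\E\,J(\hat S_n,S)&\leq C\,\omega(S)^{4d+8}\,n^{-2/(d+1)},\label{main1}\\
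\E\,J(\hat S_n,S)&\leq C\,\frac{\diam(S)^d}{\mu(S)}\,\big(1+\mathcal T(S)\big)^{a}\,n^{-2/(d+1)}.\label{main2}
\end{align}
\end{theorem}

\begin{remark}
The bound \eqref{main1} allows holes, cusps, several components and arbitrarily thin parts. By Proposition~\ref{examples}, the bound \eqref{main2} covers smooth sets without knowledge of $r$. For smooth sets the rate itself is classical. What is new there is that it follows from the same condition, and the same estimator, as for sets with corners.
\end{remark}

\subsection{Lower bounds}

For a class $\mathcal S$ of compact sets of positive measure, let $R_n(\mathcal S)=\inf_{\tilde S}\sup_{S\in\mathcal S}\E J(\tilde S,S)$, the infimum being over all estimators.

\begin{theorem}\label{lower}\
\begin{enumerate}
\item If $n\geq m$, then $R_n(\{\omega\leq m\})\geq c\,(m/n)^{2/(d+1)}$.
\item If $d=2$ and $k\leq n^{2/3}$ is a positive integer, the subsets of $\BB$ with area at least $1/2$ and $\mathcal T\leq4\pi k$ have $R_n\geq c\,k\,n^{-2/3}$.
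\item If $0<\delta<1$, then $R_n(\{\max(\mathcal D,\mathcal M,\mathcal W,\mathcal L)\leq\delta\})\geq c\,\delta$ for all $n$.
\item If $0<\delta<1$, there are $k$ and $c'>0$, depending on $d$ and $\delta$, such that the sets meeting every line in at most $k$ intervals have $R_n\geq c'n^{-1/d-\delta}$ for all large $n$.
\end{enumerate}
\end{theorem}

By part 1, the minimax rate on $\{\omega\leq m\}$ is exactly $n^{-2/(d+1)}$ for each $m$ and $d$. By part 2, the bound \eqref{main2} is also sharp in $\mathcal T$ in the plane, where $a=1$. The most immediate consequence of $\omega\leq m$ is that lines meet $S$ in at most $m$ intervals. Part 4 shows that this consequence does not explain the rate.

\subsection{Estimation of $\mathcal W(S)$ and $\mathcal L(S)$}

The definitions of $\mathcal W$ and $\mathcal L$ make sense for bounded sets of positive measure. We give them the value $0$ on null sets.

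\begin{proposition}\label{lip}
If $A,A'$ are bounded and $\mu(A\cup A')>0$, then
\[
|\mathcal W(A)-\mathcal W(A')|+|\mathcal L(A)-\mathcal L(A')|\leq CJ(A,A').
\]
Hence the mean absolute errors of $\mathcal W(\hat S_n)$ and $\mathcal L(\hat S_n)$ also obey the bounds \eqref{main1} and \eqref{main2}.
\end{proposition}

\section{Concluding Remarks}\label{con}

Convexity says that any two points see each other. For the rate of estimation, it is enough that some two among any $m+1$ points do.

Three questions remain. First, the dependence on $m$ is not determined: it lies between $m^{2/(d+1)}$ and $m^{4d+8}$. Second, we do not know whether the mean square in the definition of $\mathcal K$ can be replaced by the mean. The square is needed only in Lemma~\ref{sampling}. Third, $\hat S_n$ searches over very large nets and is not a practical algorithm. An efficient estimator with the same guarantee would be of interest.

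\section*{Appendix A}

Besides textbook facts, we use the following published results.
\begin{itemize}
\item[(F1)] A closed planar set with $\omega\leq m$ is a union of at most $18m^3$ convex sets \citep{mv}.
\item[(F2)] For fixed $L$ and $0<\eta\leq1$, the convex $L$-Lipschitz functions $[0,1]\to[-L,L]$ have an $\eta$-net in the uniform norm with at most $\exp(C_L\eta^{-1/2})$ elements \citep{bro}.
\item[(F3)] Given a probability on a finite set, a family of subsets of VC dimension at most $v$, and $0<\theta<1$, there are at most $C_v\theta^{-1}\log(2/\theta)$ points that meet every member of probability at least $\theta$ \citep{hw}.
\item[(F4)] Under the hypothesis of Proposition~\ref{examples}.2, $\partial S$ is a $C^1$ hypersurface whose outer unit normal is $(1/r)$-Lipschitz \citep{wal}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{examples}]
1. By (F1), $S\cap E$ is a union of $k\leq18m^3$ convex sets. Discard those of area zero and approximate the others by convex polygons in general position. Their union $P$ is polygonal. Each convex vertex of $P$ is a vertex of one of the polygons, so the convex turning angles add up to at most $2\pi k$. The sum of all signed turning angles is $2\pi$ times the number of components minus the number of holes. By the nerve theorem, the number of holes is the first Betti number of a simplicial complex on at most $k$ vertices, so it is at most $\binom k2$. Therefore $t(P)\leq4\pi k+2\pi\binom k2\leq4\pi k^2$.

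2. Assume $\diam(S)=1$. Put $\Gamma=\partial S$ and $\Gamma_h=B(\Gamma,h)$, and let $n_E$ be the projection of the unit normal on the direction of $E$. Almost every plane is transversal to $\Gamma$. Indeed, for $d\geq3$, (F4) shows that the tangent planes are locally a Lipschitz image of a set of dimension $3d-7$, while the space of planes has dimension $3d-6$.

For transversal $E$, the set $\Gamma\cap E$ consists of finitely many disjoint closed curves, whose normal $n_E/\|n_E\|$ turns at speed at most $1/(r\|n_E\|)$. Inscribing polygons in these curves, and applying the coarea formula to the signed distance from $\Gamma$, we get
\[
\tau(S\cap E)\leq\frac1r\int_{\Gamma\cap E}\frac{d\mu_1}{\|n_E\|}=\lim_{h\to0}\frac{\mu_2(\Gamma_h\cap E)}{2hr}.
\]
Polar coordinates give $\int\mu_2(U\cap E)^2dE=C\int_U\int_U\|x-y\|^{2-d}dx\,dy$ for bounded $U$. In balls of radius $cr$ the surface $\Gamma$ lies on a Lipschitz graph. Covering larger balls by such balls, we find $\mu(\Gamma_h\cap B(x,s))\leq Ch(s^{d-1}+s^d/r)$ for all $s$ and all small $h$. Summing over dyadic $s\leq4$ gives $\int_{\Gamma_h}\|x-y\|^{2-d}dy\leq Ch/r$ for $x\in\Gamma_h$. Also $\mu(\Gamma_h)\leq Ch/r$. Fatou's lemma now yields $\mathcal K(S)^2\leq Cr^{-4}$.
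\end{proof}

The proof of Theorem~\ref{entropy} rests on two planar lemmas. Call a polygonal arc \emph{flat} if the absolute turning angles at its inner vertices add up to at most $\pi/8$. Walk along each boundary curve of a polygonal set $P$, and cut at a vertex whenever the turning since the last cut would exceed $\pi/8$. Since each curve turns by at least $2\pi$,
\begin{equation}\label{flat}
\partial P\text{ splits into at most }3t(P)\text{ flat arcs.}
\end{equation}

\begin{lemma}\label{planar}
Let $k\geq0$ be an integer and $0<\eta\leq1$. There is a family of at most $\exp(Ck\eta^{-1/2})$ sets such that every $A\subset[-1,1]^2$ with $\tau(A)\leq k$ is within $Ck\eta$ in measure of one of them.
\end{lemma}

\begin{proof}
If $k=0$, then $A$ is null. Let $k\geq1$ and $Q=(-1,1)^2$. For a polygonal arc $\gamma$, let $U(\gamma)$ be the set of points of $Q$ whose upward vertical ray crosses $\gamma$ an odd number of times. Up to a null set, its indicator is locally constant off $\gamma$ and the two vertical lines through the endpoints of $\gamma$.

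The set $A$ is within $\eta$ of $P\cap Q$ for some polygonal $P$ with $t(P)\leq2k$. By \eqref{flat}, $P\cap Q$ is, up to a null set, the symmetric difference of at most $6k$ sets $U(\gamma)$ with $\gamma$ flat. It therefore suffices to find a $C\eta$-net of size $\exp(C\eta^{-1/2})$ for these sets.

Cut $\gamma$ at its first and last points in $\overline Q$, if there are any. An arc that misses $Q$ contributes a union of some of three vertical strips, and such sets have a $C\eta$-net of size $C\eta^{-2}$. The middle arc has length at most $4$. Parametrize it on $[0,1]$ at constant speed. Its derivative has total variation at most $2$, so each coordinate is a difference of two convex functions, bounded and Lipschitz with an absolute constant. By (F2), these arcs have an $\eta$-net in the uniform norm, consisting of $\exp(C\eta^{-1/2})$ arcs of the same kind.

If two such arcs $\gamma,\gamma'$ are uniformly $\eta$-close, the linear homotopy between them changes the parity only within distance $\eta$ of $\gamma$ or of the two vertical lines. Hence $\mu_2(U(\gamma)\triangle U(\gamma'))\leq C\eta$.
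\end{proof}

The second lemma says that two sets which agree on a grid of mesh $\ell$ differ by $O(\ell^2)$. A bound on their perimeters would only give $O(\ell)$.

\begin{lemma}\label{sampling}
Let $A,A'\subset\R^2$ be bounded and $\ell>0$. For $u\in\R^2$, let $G_u$ be the union of the lines $x_1\in u_1+\ell\mathbb Z$ and $x_2\in u_2+\ell\mathbb Z$. Then, for almost every $u$,
\[
\mu_2(A\triangle A')\leq C\ell\,\mu_1\big((A\triangle A')\cap G_u\big)+C\ell^2\big(\tau(A)^2+\tau(A')^2\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\tau(A\triangle A')\leq C(\tau(A)^2+\tau(A')^2)$.} By lower semicontinuity, it suffices to bound $\tau(P\triangle P')$ by $C(t(P)^2+t(P')^2)$ for polygonal $P,P'$. After a small translation, their boundaries cross transversally and away from the vertices.

At a crossing with angle $\theta\leq\pi/2$, the four sectors lie alternately inside and outside $P\triangle P'$. Cut a tiny triangle from the tip of each of two opposite sectors of angle $\pi-\theta$, and switch its membership. The boundary there becomes two disjoint paths, each turning by $\theta$. Doing this at all crossings shows that
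\[
\tau(P\triangle P')\leq t(P)+t(P')+2\sum\theta .
\]

To bound the sum, take one flat arc from each boundary. Use as horizontal axis the bisector of the smaller angle between the directions of their first edges. Both arcs are then graphs, with inclination angles $\alpha,\beta\in[-3\pi/8,3\pi/8]$. At each crossing $\theta\leq|\alpha-\beta|$, and $\alpha-\beta$ has opposite signs at consecutive crossings. So this pair of arcs contributes at most $\sup|\alpha-\beta|$ plus the total variation of $\alpha-\beta$, which is at most $3\pi/4+\pi/4$. By \eqref{flat}, $\sum\theta\leq9\pi\,t(P)t(P')$. The claim follows because $t$ is either $0$ or at least $2\pi$.

\emph{Step 2: for polygonal $P$ and every $u$,}
\begin{equation}\label{poly}
\mu_2(P)\leq C\ell\,\mu_1(P\cap G_u)+C\ell^2\,t(P).
\end{equation}
Let $Q$ be a closed cell of the grid. Let $O$ be a concentric open disc of radius between $2\ell$ and $3\ell$, chosen so that $\partial O$ is transversal to $\partial P$ and contains no vertex. Let $F$ be a component of the interior of $P\cap O$, and let $t_F$ be the sum of the absolute turning angles at the vertices in $\partial F\cap O$. We prove that
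\begin{equation}\label{cell}
\mu_2(F\cap Q)\leq C\ell\,\mu_1(F\cap\partial Q)+C\ell^2t_F .
\end{equation}
Each vertex lies in boundedly many discs $O$, and on the boundary of one component in each. So summing \eqref{cell} over $F$ and $Q$ gives \eqref{poly}.

If $t_F\geq\pi/8$ or $F\cap Q=\emptyset$, then \eqref{cell} is trivial. Otherwise $\partial F\cap O$ contains no closed curve. Hence $\partial F$ is a Jordan curve made of arcs of $\partial O$ and disjoint flat cross-cuts of $O$. Replacing each cross-cut by its chord gives the boundary of the convex set $R=\co(\overline F\cap\partial O)$. Each cross-cut is a graph over its chord with slope at most $\tan t_F$, so it stays within $\delta=4\ell t_F$ of the chord. By homotopy invariance of the winding number, $F$ and $R$ coincide outside $B(\partial R,\delta)$.

Let $B(p,r)$ be a largest disc in the convex set $B(R,\delta)\cap Q$, which contains $F\cap Q$. The area of a convex set is at most its inradius times its perimeter, so
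\[
\mu_2(F\cap Q)\leq4\ell r.
\]
If $r\leq4\delta$ we are done. If not, $B(p,r-\delta)\subset R$ by convexity. Pick $z\in R\cap\partial O$, and let $q$ be the point where the segment from $p$ to $z$ leaves $Q$. Since $\|q-p\|\leq\sqrt2\,\ell$ and $\|z-q\|\geq\ell$, we have $\|z-q\|\geq\|z-p\|/3$. By convexity again, $B(q,(r-\delta)/3)\subset R$. The open disc of radius $(r-4\delta)/3\leq\ell/6$ about $q\in\partial Q$ therefore lies in $F$. Thus $r\leq4\delta+3\mu_1(F\cap\partial Q)$, and \eqref{cell} follows.

\emph{Step 3.} Put $D=A\triangle A'$. We may assume $\tau(D)<\infty$. Choose polygonal $P_k$ with $t(P_k)\to\tau(D)$ and $\sum_k\mu_2(P_k\triangle D)<\infty$. The mean of $\mu_1((P_k\triangle D)\cap G_u)$ over $u\in[0,\ell)^2$ is $2\mu_2(P_k\triangle D)/\ell$. So this length tends to $0$ for almost every $u$. Pass to the limit in \eqref{poly} and use Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{entropy}]
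Let $\ell,\eta\in(0,1]$, to be chosen later. Take uniformly random orthonormal coordinates and an independent uniform shift $u\in[0,\ell)^d$. For $I\subset\{1,\dots,d\}$ with $\#I\geq2$, an \emph{$I$-flat} is an affine subspace obtained by fixing each coordinate $x_k$, $k\notin I$, at a value in $u_k+\ell\mathbb Z$. Put
\[
v_I(D)=\ell^{\,d-\#I}\sum_{H\text{ an $I$-flat}}\mu_{\#I}(D\cap H).
\]
For the full index set, $v_I=\mu$.

Let $i,j$ be the two smallest elements of $I$. Planes parallel to the $i$-th and $j$-th axes are indexed by the other $d-2$ coordinates. Let $\nu_I$ be the product measure on these planes whose factors are Lebesgue measure for $k\in I\setminus\{i,j\}$, and $\ell$ times counting measure on $u_k+\ell\mathbb Z$ for $k\notin I$. Then $v_I(D)=\int\mu_2(D\cap E)\,d\nu_I(E)$, and the expectation of $\nu_I$ is $dE$. Consequently, for $A\in\mathcal F_\kappa$,
\[
Z(A):=\sum_I\int\tau(A\cap E)^2\,d\nu_I(E)\qquad\text{satisfies}\qquad\E Z(A)\leq2^d\kappa^2 .
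\]

Let $A,A'$ be two of the given sets, let $D=A\triangle A'$, and let $\#I\geq3$. The measure $\nu_I$ does not depend on $(u_i,u_j)$. By Fubini's theorem, almost surely Lemma~\ref{sampling} applies with this shift in $\nu_I$-almost every plane. Integrating it gives
\[
v_I(D)\leq C\big(v_{I\setminus\{i\}}(D)+v_{I\setminus\{j\}}(D)\big)+C\ell^2\big(Z(A)+Z(A')\big).
\]
Iterating from the full index set, we obtain almost surely
\begin{equation}\label{descent}
d_\mu(A,A')\leq C\ell^{\,d-2}\sum_{E\in\mathcal E}\mu_2(D\cap E)+C\ell^2\big(Z(A)+Z(A')\big).
\end{equation}
Here $\mathcal E$ is the set of $I$-flats with $\#I=2$ that meet $\BB$, so $\#\mathcal E\leq C\ell^{2-d}$. For $d=2$, \eqref{descent} is trivial.

Call $A$ \emph{good} if $Z(A)\leq2^{d+1}\kappa^2$. By Markov's inequality, the expected number of good sets among $A_1,\dots,A_M$ is at least $M/2$. Fix coordinates and a shift for which at least $M/2$ sets are good and \eqref{descent} holds for all pairs.

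For good $A$, let $k_E=\lceil\tau(A\cap E)\rceil$. By the Cauchy--Schwarz inequality,
\[
\sum_{E\in\mathcal E}k_E\leq\#\mathcal E+\big(\#\mathcal E\cdot\ell^{2-d}Z(A)\big)^{1/2}\leq L:=C\kappa\ell^{2-d}.
\]
Encode $A$ by the integers $k_E$ together with, for each $E$, an approximation of $A\cap E$ from Lemma~\ref{planar}. The number of codes is at most $2^{L+\#\mathcal E}\exp(CL\eta^{-1/2})$. By \eqref{descent}, two good sets with the same code satisfy
\[
d_\mu(A,A')\leq C(\kappa\eta+\kappa^2\ell^2).
\]
This is at most $\eps$ if $\eta=c\eps/\kappa$ and $\ell=c\sqrt\eps/\kappa$. With this choice the good sets have distinct codes, and
\[
\log M\leq C\kappa\,\ell^{2-d}\eta^{-1/2}\leq C\kappa^{d-1/2}\eps^{-(d-1)/2}.\qedhere
\]
\end{proof}

In the next proof, the passage from small determinants to a convex set of large mass follows an idea in \citep{gre}. The last step is the duality and net method of \citet{ak}.

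\begin{proof}[Proof of Theorem~\ref{cover}]
Among any $k$ points of $S$, at most $(1-1/m)k^2/2$ pairs fail to see each other, by Tur\'an's theorem. Apply this to iid points, take expectations and let $k\to\infty$. It follows that
\begin{equation}\label{turan}
\text{two iid points of $S$, with any law, see each other with probability at least }1/m.
\end{equation}

\emph{Step 1: small determinants.} Let $\nu$ be a probability on $S$, and let $b$ be the least power of two with $b\geq d$, so that $b\leq2d-2$. Let $(\xi_i,\xi_i')$, $i\leq b$, be iid with law $\nu\otimes\nu$ conditioned on the two points seeing each other. Put $V_i=\xi_i'-\xi_i$ and $Y_i=\xi_i+s_iV_i$, where the $s_i$ are independent and uniform on $[0,1]$. Then $Y_i\in S$.

Let $p_j$ be the probability that the average of $2^j$ of the $Y_i$ lies in $S$. We have $p_0=1$. Applying \eqref{turan} to the law of such an average, conditioned to lie in $S$, gives $p_{j+1}\geq p_j^2/m$. So the average of $Y_1,\dots,Y_b$ lies in $S$ with probability at least $p:=m^{1-b}$.

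Given everything except $s_1,\dots,s_d$, this average is uniform on a parallelepiped of volume $b^{-d}|\det(V_1,\dots,V_d)|$, whenever this number is positive. With $\Lambda=2b^d\mu(S)/p$, we deduce
\[
\PP\big(|\det(V_1,\dots,V_d)|\leq\Lambda\big)\geq p-b^d\mu(S)/\Lambda=p/2 .
\]

\emph{Step 2: a box of large mass.} Boxes may have any orientation and may be degenerate. Let $h_k$ be the distance from $V_k$ to the span of $V_1,\dots,V_{k-1}$. Call the sequence $V_1,\dots,V_d$ \emph{greedy} if, for each $k$, no later vector is farther than $h_k$ from that span. Some permutation is always greedy. By exchangeability, with probability at least $p/(2\,d!)$ the sequence is greedy and $h_1\cdots h_d\leq\Lambda$.

On this event, $V_d$ lies in the centred box with half-sides
\[
h_1,\ \dots,\ h_{d-1},\ \Lambda/(h_1\cdots h_{d-1})
\]
along the Gram--Schmidt axes of $V_1,\dots,V_{d-1}$ and their common normal. If some $h_k$ with $k<d$ vanishes, take that half-side and all later ones to be zero. The box depends only on $V_1,\dots,V_{d-1}$ and has volume at most $2^d\Lambda$. By independence, some fixed box $B_0$ of at most this volume satisfies $\PP(V_d\in B_0)\geq p/(2\,d!)$. Removing the conditioning costs a factor of at most $m$, by \eqref{turan}. Hence some translate of $B_0$ has $\nu$-measure at least $\theta:=m^{-b}/(2\,d!)$.

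\emph{Step 3: a cover.} Let $F\subset S$ be finite. Step 2 applies to every probability on $F$, and boxes have finitely many traces on $F$. By the minimax theorem, there is a probability on finitely many boxes of volume at most $2^d\Lambda$ under which each point of $F$ is covered with probability at least $\theta$.

Any $k$ boxes produce at most $Ck^d$ membership patterns in $\R^d$. So the families $\{\text{boxes containing }x\}$, $x\in F$, have VC dimension at most $C$. By (F3), $F$ is covered by $C\theta^{-1}\log(2/\theta)\leq Cm^{2d-1}$ boxes, each of volume at most $2^d\Lambda\leq Cm^{2d-3}\mu(S)$.

Finally, let $F$ increase to a dense subset of $S$, intersect the boxes with $\co(S)$, and pass to a convergent subsequence by Blaschke's selection theorem. Volume is continuous on compact convex sets, so the limits form the required cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
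\emph{An oracle inequality.} Condition on $\aleph'$. The candidates are then fixed, and $\sum_Ae^{-w(A)}\leq1$. Write
\[
p(A)=\mu(S\setminus A)/\mu(S),\qquad q(A)=\mu(A\setminus S)/\mu(S).
\]
The inequality $p(A)>\bar p(A)$ requires both $P''(A^c)<p(A)/2$ and $np(A)>16(w(A)+\log n)$. Since $P''$ is based on at least $n/2$ points, Chernoff's bound shows that this has probability at most $e^{-w(A)}/n$. Thus, with probability at least $1-1/n$, all candidates satisfy $p\leq\bar p$.

On this event, each candidate with $\bar p<1/2$ has
\[
\frac{\mu(A)}{\mu(S)(1-2\bar p)}\geq\frac{1-p+q}{1-2p}\geq1+p+q\geq1+J(A,S).
\]
For a candidate $A^*$ with $\bar p(A^*)\leq1/4$, the left-hand side is at most $1+2q(A^*)+4\bar p(A^*)$. So the minimizer satisfies $J(\hat S_n,S)\leq2q(A^*)+4\bar p(A^*)$. This also holds trivially when $\bar p(A^*)>1/4$. Hence, for every candidate $A^*$ determined by $\aleph'$,
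\begin{equation}\label{oracle}
\E\big[J(\hat S_n,S)\mid\aleph'\big]\leq C\Big(\frac{d_\mu(A^*,S)}{\mu(S)}+\frac{w(A^*)+\log n}{n}\Big)\leq C\Big(\frac{d_\mu(A^*,S)}{\mu(S)}+N\eps_\kappa\Big).
\end{equation}
Here $N$ and $\kappa$ are the parameters of $A^*$, and we used \eqref{netsize} and $\kappa+\log n\leq Cn\eps_\kappa$.

\emph{Proof of \eqref{main1}.} Let $m=\omega(S)<\infty$. By Theorem~\ref{cover}, $S$ is covered by convex sets $K_1,\dots,K_N$ with $N\leq Cm^{2d-1}$ and $\mu(K_i)\leq Cm^{2d-3}\mu(S)$. By Proposition~\ref{examples}, there is an integer $\kappa\leq Cm^6$ such that $\mathcal F_\kappa$ contains all compact subsets of $\BB$ with $\omega\leq m$. We may assume $\eps_\kappa\leq1$ and $8(2d+1)N\leq n$, since otherwise \eqref{main1} is trivial.

For each $K_i$ that contains more than $d$ points of $\aleph'$, choose among them $x_0,\dots,x_d$ spanning a simplex of largest volume. This volume is almost surely positive. Let $\varphi_i$ be the corresponding map \eqref{frame1}. Its Jacobian is at most $C\mu(K_i)$. By Cramer's rule and maximality, every point of $\aleph'\cap K_i$ equals $x_0+\sum_k y_k(x_k-x_0)$ with all $|y_k|\leq1$, so it lies in $\varphi_i(\BB)$. Thus $U=\bigcup_i\varphi_i(\BB)$ contains all but at most $dN$ points of $\aleph'$.

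We now use the compression argument of \citet{lw}. There are at most $n^{CN}$ ways to choose the indices that define $U$ and those of the exceptional points. For each fixed choice, at least $n/4$ other points of $\aleph'$ are independent of $U$, and all of them must fall in $U$. Therefore $\PP(p(U)>s)\leq n^{CN}e^{-sn/4}$, and
\[
\E\,p(U)\leq CN\log n/n\leq CN\eps_\kappa .
\]

Each set $\varphi_i^{-1}(S)\cap\BB$ has $\omega\leq m$, so it is within $\eps_\kappa$ of some $A_i\in\mathcal N_\kappa$. The candidate $A^*=\bigcup_i\varphi_i(A_i)$ satisfies
\[
d_\mu(A^*,S)/\mu(S)\leq p(U)+CNm^{2d-3}\eps_\kappa .
\]
By \eqref{oracle}, the risk is at most $CNm^{2d-3}\eps_\kappa$. Since $\eps_\kappa\leq Cm^{12}n^{-2/(d+1)}$, this proves \eqref{main1}.

\emph{Proof of \eqref{main2}.} Use units in which $\diam(S)=1$, so that $\mu(S)\leq C$. Let $\kappa=\lfloor\mathcal T(S)\rfloor+1$. We may assume $\eps_\kappa\leq1$ and $\mu(S)\geq1/n$, since otherwise the bound is trivial. Then
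\[
\PP(\|X_1-X_2\|<n^{-2})\leq Cn^{1-2d}\leq C/n.
\]
Outside this event, one of the maps $\varphi$ in \eqref{frame2} has dilation factor between $1$ and $2$. Since $\mathcal K(\lambda A)=\lambda^{(d-2)/2}\mathcal K(A)$, the set $\varphi^{-1}(S)$ belongs to $\mathcal F_\kappa$. It is within $\eps_\kappa$ of some $A_1\in\mathcal N_\kappa$. Apply \eqref{oracle} to $A^*=\varphi(A_1)$, for which $d_\mu(A^*,S)\leq2^d\eps_\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use Assouad's method. Let $S_0,C_1,\dots,C_N$ be compact sets with pairwise null intersections. Suppose that $\mu(C_i)=v$ for all $i$, that $2nv\leq\mu(S_0)$, and that $Nv\leq\mu(S_0)$. For $\sigma\subset\{1,\dots,N\}$, put $S_\sigma=S_0\cup\bigcup_{i\in\sigma}C_i$.

Intersecting an estimator $\tilde S$ with the union of all these sets cannot increase its loss. So we may assume $J(\tilde S,S_\sigma)\geq d_\mu(\tilde S,S_\sigma)/(2\mu(S_0))$. Adding $i$ to $\sigma$ changes the law of the sample by at most $nv/\mu(S_0)\leq1/2$ in total variation. Hence, for uniformly random $\sigma$, the expected error inside $C_i$ is at least $v/4$, and
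\begin{equation}\label{assouad}
\max_\sigma\E J(\tilde S,S_\sigma)\geq\frac{Nv}{8\mu(S_0)}.
\end{equation}

1. We repeat on $m$ disjoint unit balls the usual construction for convex sets, see \citep{brunel}. From each ball cut a number of order $h^{-(d-1)/2}$ of disjoint caps of height $h=c(m/n)^{2/(d+1)}$. These are the $C_i$, and $S_0$ is the closure of what remains. Each cap has volume of order $h^{(d+1)/2}$, so the conditions hold for small $c$. Every $S_\sigma$ is a union of $m$ convex sets, and the bound \eqref{assouad} is of order $h$.

2. Take $k$ disjoint concentric annuli of width $1/(4k)$, with radii in $[1/2,1]$. From each outer circle cut a number of order $h^{-1/2}$ of disjoint caps of area $h^{3/2}$, where $h=cn^{-2/3}$. Every $S_\sigma$ is bounded by $2k$ disjoint convex curves, so $\tau(S_\sigma)\leq4\pi k$. The bound \eqref{assouad} is of order $kh$.

3. Let the $C_i$ be disjoint equal balls inside the unit cube, of total volume $c\delta$, each with radius at most $\delta$ and volume at most $1/(4n)$. Let $S_0$ be the cube minus their interiors. Clearly $\mathcal D(S_\sigma)$ and $\mathcal M(S_\sigma)$ are at most $\delta$. The same holds for $\mathcal W$ and $\mathcal L$ if $c$ is small, by Proposition~\ref{lip} applied to $S_\sigma$ and the cube. The bound \eqref{assouad} is of order $\delta$.

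4. Let $S_0=\BB$ and $\rho=cn^{-1/d}$. Draw $N_0=\lfloor\rho^{1-d+\delta}\rfloor$ independent uniform centres in a unit cube far from $S_0$, and consider the balls of radius $\rho$ about them. There are $C\rho^{-2d}$ tubes of radius $2\rho$ such that, for any line, the points of the cube within $\rho$ of the line lie in one of the tubes. A given tube contains $k$ centres with probability at most $(CN_0\rho^{d-1})^k\leq(C\rho^\delta)^k$. Fix $k>2d/\delta$. For large $n$, the centres can then be chosen so that no line meets $k$ balls.

The balls that meet a given one can all be pierced by $C$ lines, so there are at most $Ck$ of them. Hence at least $N_0/(Ck)$ of the balls are pairwise disjoint, and we take these as the $C_i$. Every line meets $S_\sigma$ in at most $k$ intervals, and \eqref{assouad} is at least $c\rho^{1+\delta}/k\geq c'n^{-1/d-\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lip}]
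Assume $\mu(A)\geq\mu(A')>0$, since $J=1$ if one set is null. Both measures have the form $\PP(\sum_i\lambda_iX_i\notin A)$, with at most $d+1$ uniform points of $A$ and weights independent of them. Some weight is at least $1/(d+1)$, so the sum has density at most $(d+1)^d/\mu(A)$. Replacing the target set $A$ by $A'$ therefore changes the probability by at most $2(d+1)^dJ(A,A')$. The uniform laws on $A$ and $A'$ are within $J(A,A')$ in total variation. So drawing the points from $A'$ instead of $A$ changes it by at most a further $(d+1)J(A,A')$.
\end{proof}

\end{document}
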